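# The least fluctuation of the zeros of complex Gaussian random polynomials

Claude

*Autonomous unpublished manuscript*

> For the SU(2) random polynomial of degree $N$, a smooth linear statistic of the zeros has variance of order $1/N$, with a constant proportional to $\zeta(3)$. We determine how far this can be reduced when the coefficients are centred, circularly symmetric complex Gaussians with arbitrary covariance, and the mean zero distribution is asymptotically uniform on the sphere. Suppose the squared correlation between values at points a fixed distance apart is at most $N^{-\gamma+o(1)}$. Then the least possible constant is obtained by replacing $\zeta(3)$ with $\sum_{j>1/\gamma}j^{-3}$. If this correlation is only bounded by a constant less than one, the least possible order is $1/(N\log^2N)$. With no restriction on it, the variance can be $O(N^{-5/4}\sqrt{\log N})$. All our examples have the density and the local covariance of the SU(2) ensemble, up to errors smaller than any power of $N$.

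## 1 Introduction

The zeros of a Gaussian random polynomial can fluctuate less than the eigenvalues of a random matrix. Write

$$p(z)=\sum_{j=0}^N\alpha_jz^j. \tag{1.1}$$

We regard the zeros $z_1,\dots,z_N$, including any at infinity, as points of the unit sphere $\mathbb S$ through $z=e^{i\phi}\cot(\theta/2)$. Let $\omega$ be normalized area on $\mathbb S$, $d$ the geodesic distance and $\Delta$ the Laplacian. Throughout, $a$ is a fixed smooth real function on $\mathbb S$, and

$$A=\sum_{l=1}^Na(z_l),\qquad g=\Delta a .$$

In the SU(2) ensemble the $\alpha_j$ are independent complex Gaussians with variances $\binom Nj$. Forrester and Honner [1] interpreted this polynomial as a random superposition of lowest Landau level states. They found a fluctuation formula involving $\zeta(3)$ in the planar limit. From it they predicted that the bound ${\rm Var}(A)=O(1)$ of Shiffman and Zelditch [2] could be improved to $O(1/N)$. The prediction was proved in [3], and extended to other geometries in [4]. The precise result is

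$${\rm Var}(A)\sim\frac{\zeta(3)}N\int g^2\,d\omega. \tag{1.2}$$

We ask whether another Gaussian superposition of the same states can improve on (1.2). By an *ensemble* we mean a polynomial (1.1), given for each large $N$, whose coefficient vector is a centred, circularly symmetric complex Gaussian with any nonzero covariance matrix. Let $\mu_N$ be the mean counting measure of the zeros divided by $N$. The ensemble is *equidistributed* if $\mu_N\to\omega$ weakly.

Two extreme cases are uninformative. A Gaussian multiple of a fixed polynomial can be equidistributed, and its zeros do not fluctuate. If instead $\mu_N=\omega$ exactly, Calabi rigidity [5] forces the zeros to have the SU(2) law. Between these cases the answer depends on the correlation of the wave function at distant points. Put

$$\psi(z)=\frac{p(z)}{(1+|z|^2)^{N/2}},\qquad k(z,w)=\mathbb E\,\psi(z)\overline{\psi(w)},$$

$$\kappa(z,w)=\frac{|k(z,w)|^2}{k(z,z)k(w,w)},\qquad \kappa^*(\delta)=\sup_{d(z,w)\ge\delta}\kappa(z,w).$$

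The finitely many points where $k(z,z)=0$ are ignored.

Call a quantity *negligible* if it is $O(N^{-m})$ for every $m$, uniformly in the points involved. Let $k_0$ be the kernel $k$ of the SU(2) ensemble, and set

$$r=N^{-1/2}\log N .$$

An ensemble is *locally SU(2)* if $k(z,w)-k_0(z,w)$ is negligible for $d(z,w)\le r$. Its zero density then differs negligibly from $N/4\pi$, and its local scaling limit at every point is that of the SU(2) ensemble (see Section 2).

**Theorem 1.** *Let $\gamma>0$. Suppose an equidistributed ensemble satisfies $\kappa^*(\delta)\le N^{-\gamma+o(1)}$ for each fixed $\delta>0$. Then*

$$\liminf_{N\to\infty}N\,{\rm Var}(A)\ \ge\ \Big(\sum_{j>1/\gamma}\frac1{j^3}\Big)\int g^2\,d\omega. \tag{1.3}$$

*For each $\gamma$ there is a locally SU(2) ensemble satisfying the hypothesis, for which $N\,{\rm Var}(A)$ converges to the right side of (1.3) for every smooth $a$.*

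The optimal constant is thus a step function of $\gamma$. Its first values are given in Table 1.

| decay exponent | least constant | value |
|---|---|---|
| $\gamma>1$ | $\zeta(3)$ | $1.2020\ldots$ |
| $1/2<\gamma\le1$ | $\zeta(3)-1$ | $0.2020\ldots$ |
| $1/3<\gamma\le1/2$ | $\zeta(3)-1-1/8$ | $0.0770\ldots$ |
| $1/4<\gamma\le1/3$ | $\zeta(3)-1-1/8-1/27$ | $0.0400\ldots$ |

**Table 1.** The constant in (1.3).

Stronger correlations allow the order $1/N$ itself to be improved.

**Theorem 2.** (i) *Let $0<\lambda<1$. If an equidistributed ensemble satisfies $\limsup_N\kappa^*(\delta)\le\lambda$ for each $\delta>0$, then*

$$\liminf_{N\to\infty}N(\log N)^2\,{\rm Var}(A)\ge\tfrac12(\log\lambda)^2\int g^2\,d\omega .$$

*There is a locally SU(2) ensemble with $\kappa^*(r)\le\lambda$ and ${\rm Var}(A)=O(1/(N\log^2N))$ for every smooth $a$.*

(ii) *There is a locally SU(2) ensemble with ${\rm Var}(A)=O(N^{-5/4}\sqrt{\log N})$ for every smooth $a$.*

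For the independent coefficients considered in [1], axially symmetric statistics need no hypothesis on $\kappa^*$.

**Theorem 3.** *Suppose an equidistributed ensemble has independent coefficients, with arbitrary variances that may depend on $N$. If $a$ depends only on $\theta$, then $\liminf N\,{\rm Var}(A)\ge\zeta(3)\int g^2\,d\omega$.*

In particular, for the statistic $\sum_l\cos\theta_l$ tabulated in [1], no equidistributed choice of variances improves on the SU(2) value $4\zeta(3)/(3N)$ to leading order.

Earlier sharp formulas for smooth statistics concern specified covariances. These include the invariant models [3], the Bergman kernels of positive line bundles [4, 6], and the planar model, whose variance Nazarov and Sodin [7] computed exactly. The closest lower bounds known to us are those of Kiro and Nishry [8]. They treat the number of zeros in a large disk, for Taylor series with independent coefficients of arbitrary variances, and hold up to constant factors. We know of no earlier result optimizing the variance over general covariances.

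Our lower bound is a local form of Welch's inequality [9], with the dimension counted in the spirit of Landau's density theorems [10]. The examples use the principle of antithetic sampling [11]. Their geometry of squares separated by corridors resembles that of [7], where it serves to make the squares independent. Here it lets us prescribe their correlations. The vectors in Section 5.1 are a standard application of Weil's bound [12]; see, for example, [13].

Section 2 collects the formulas for the mean and variance. The lower bounds are proved in Section 3. Section 4 constructs an ensemble from an array of unit vectors and estimates its variance, and Section 5 supplies the three arrays needed. Section 6 summarizes the results and the questions left open.

## 2 The variance and the covariance kernel

For every nonzero polynomial of degree at most $N$,

$$A=N\int a\,d\omega+\int g\log|\psi|^2\,d\omega .$$

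Taking the mean gives the Edelman–Kostlan formula [14],

$$\mu_N=\big(1+N^{-1}\Delta\log k(z,z)\big)\,\omega, \tag{2.1}$$

in the sense of distributions. If two jointly circular complex Gaussians have squared correlation $\kappa$, the logarithms of their squared moduli have covariance ${\rm Li}_2(\kappa)=\sum_{j\ge1}\kappa^j/j^2$ [7, Lemma 2.2]. Hence

$${\rm Var}(A)=\sum_{j\ge1}\frac1{j^2}\iint g(z)g(w)\,\kappa(z,w)^j\,d\omega(z)\,d\omega(w). \tag{2.2}$$

For Hermitian kernels, write $K\preceq K'$ if $K'-K$ is positive semidefinite. Products of positive semidefinite kernels are positive semidefinite, so $\kappa^j\succeq0$. Thus every term of (2.2) is nonnegative. We also use the notation

$$\zeta(3,h)=\sum_{j\ge h}j^{-3}\ge\frac1{2h^2}.$$

The SU(2) kernel is $k_0(z,w)=\chi_z^*\chi_w$. Here the coherent state $\chi_z\in\mathbb C^{N+1}$ has components $\binom Nj^{1/2}\bar z^j(1+|z|^2)^{-N/2}$. The following identities are standard:

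$$|k_0(z,w)|=\cos^N\!\big(d(z,w)/2\big)\le e^{-Nd(z,w)^2/8},\qquad (N+1)\int\chi_u\chi_u^*\,d\omega(u)=I, \tag{2.3}$$

$$\int|k_0(z,w)|^{2j}\,d\omega(w)=\frac1{jN+1}. \tag{2.4}$$

By (2.4), the kernel $|k_0|^{2j}$ has operator norm $1/(jN+1)$ on $L^2(\omega)$. Each rotation $R$ is represented by a unitary matrix that sends $\chi_z$ to a unimodular multiple of $\chi_{Rz}$. Rotating an ensemble therefore gives another ensemble.

Suppose now that an ensemble is locally SU(2). The function $k(z,z)-1$ is negligible, and is a combination of spherical harmonics of degree at most $N$. By Bernstein's inequality its first two derivatives are negligible as well. So by (2.1) the zero density differs negligibly from $N/4\pi$, and in particular the ensemble is equidistributed. After any point is rotated to the origin, the covariance of $p(z/\sqrt N)$ tends to $e^{z\bar w}$, as it does for the SU(2) ensemble.

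## 3 Lower bounds

It costs nothing to allow a nonuniform limit. In Sections 3.1 and 3.2 we assume that $\mu_N\to\mu$ weakly, and that on an open set $\Omega$ containing the support of $g$ we have $\mu=\rho\,\omega$ with $\rho$ smooth and positive.

### 3.1 Correlations inside a small cap

**Lemma 4.** *Let $z_0\in\Omega$ and $0<\varepsilon<1$. Every sufficiently small closed cap $B$ centred at $z_0$ satisfies*

$$\liminf_{N\to\infty}\ \inf_{j\ge1}\ jN\iint_{B\times B}\kappa^j\,d\omega\,d\omega\ \ge\ (1-\varepsilon)\frac{\omega(B)}{\rho(z_0)}. \tag{3.1}$$

*Proof.* Rotate so that $z_0=0$, and put $\rho_0=\rho(0)$. By (2.1), after multiplying $p$ by a constant,

$$u_N(z):=N^{-1}\log k(z,z)=\int\log\sin^2\!\big(d(z,w)/2\big)\,d\mu_N(w).$$

Let $u$ be the corresponding potential of $\mu$. It is smooth on $\Omega$. We have

$$u_N\to u\ \text{ in }L^1(\omega),\qquad \limsup_N\ \max_E\,(u_N-u)\le0\ \text{ for compact }E\subset\Omega. \tag{3.2}$$

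Both facts follow by truncating the logarithmic kernel from below, since the truncated potentials converge uniformly. For the second fact, the truncation is then removed using Dini's theorem.

The function $u+\log(1+|z|^2)$ has spherical Laplacian $\rho$ near $0$. Hence there is a holomorphic quadratic polynomial $H$ with

$$u(z)+\log(1+|z|^2)=2\,{\rm Re}\,H(z)+\rho_0|z|^2+O(|z|^3).$$

Write $p=\sum_i\eta_iP_i$, where the $P_i$ are fixed polynomials and the $\eta_i$ are independent standard complex Gaussians. Define the vector-valued holomorphic function $\mathbf f=e^{-NH}(P_i)_i$, and put $\hat{\mathbf f}=\mathbf f/\|\mathbf f\|$. Then $\kappa(z,w)=|\hat{\mathbf f}(z)^*\hat{\mathbf f}(w)|^2$, and

$$N^{-1}\log\|\mathbf f(z)\|^2=\rho_0|z|^2+O(|z|^3)+u_N(z)-u(z). \tag{3.3}$$

Let $B=\{|z|\le s\}$, $t=(1+\varepsilon/4)s$ and $m=\lceil N\rho_0t^2\rceil$. Let $\Pi_j$ be the orthogonal projection onto the span of the first $jm$ Taylor coefficients of $\mathbf f^{\otimes j}$ at $0$. Its rank is at most $jm$, and $(I-\Pi_j)\mathbf f^{\otimes j}$ vanishes to order $jm$ at $0$. The maximum principle on $|z|\le t$ gives

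$$\|(I-\Pi_j)\hat{\mathbf f}(z)^{\otimes j}\|^2\le\Theta(z)^j,\qquad \Theta(z):=\Big(\frac{|z|}t\Big)^{2m}\frac{\max_{|w|=t}\|\mathbf f(w)\|^2}{\|\mathbf f(z)\|^2}.$$

Put $y=|z|^2/t^2$. By (3.2) and (3.3), for $z\in B$,

$$N^{-1}\log\Theta(z)\le\rho_0t^2(\log y+1-y)+O(t^3)+o(1)+|u_N(z)-u(z)| .$$

On $B$ we have $y\le(1+\varepsilon/4)^{-2}$, so $\log y+1-y$ is at most a negative constant depending only on $\varepsilon$. If $s$ is small enough, it follows that $\Theta\to0$ in measure on $B$.

Now let $T_j=\int_B(\hat{\mathbf f}\hat{\mathbf f}^*)^{\otimes j}\,d\omega$. Uniformly in $j$,

$${\rm tr}(\Pi_jT_j)\ge\int_B\big(1-\min(1,\Theta)\big)\,d\omega=\omega(B)-o(1).$$

By the Cauchy–Schwarz inequality,

$$\iint_{B\times B}\kappa^j\,d\omega\,d\omega={\rm tr}\,T_j^2\ge\frac{({\rm tr}\,\Pi_jT_j)^2}{jm}.$$

The left side of (3.1) is therefore at least $\omega(B)^2/(\rho_0t^2)$. Since $\omega(B)=s^2/(1+s^2)$, this proves (3.1) for small $s$. $\square$

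This explains the series $\zeta(3)$. The $j$th term of (2.2) has weight $j^{-2}$, and a further factor $j^{-1}$ comes from the number of states of degree $jN$ that a cap can hold.

### 3.2 The variance of a linear statistic

Since $g$ changes sign, the contributions of different caps may cancel. The next result shows that weak correlations cannot cancel the higher terms of (2.2).

**Proposition 5.** *Let $h=h_N\ge1$ be integers. Suppose that for each $\delta>0$ we have $\limsup_N\kappa^*(\delta)<1$ and $N\kappa^*(\delta)^h\to0$. Then*

$$\liminf_{N\to\infty}\frac{N\,{\rm Var}(A)}{\zeta(3,h)}\ge\int_\Omega\frac{g^2}{\rho}\,d\omega .$$

*Proof.* Fix a small $\varepsilon>0$. By Vitali's covering theorem there are finitely many disjoint closed caps $B_i\subset\{g\ne0\}$, with centres $o_i$, which satisfy (3.1) and

$$\sum_i\frac{\omega(B_i)}{\rho(o_i)}\min_{B_i}g^2\ge(1-\varepsilon)\int_\Omega\frac{g^2}\rho\,d\omega. \tag{3.4}$$

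Let $f$ equal $g$ on $\bigcup_iB_i$ and $0$ elsewhere, and put $\Lambda=\sum_{j\ge h}\kappa^j/j^2$. Discard the terms $j<h$ of (2.2), and use $\langle g-f,\Lambda(g-f)\rangle\ge0$. This gives

$${\rm Var}(A)\ge\langle g,\Lambda g\rangle\ge\iint f(z)\,(2g-f)(w)\,\Lambda(z,w)\,d\omega\,d\omega .$$

The kernel $\Lambda$ is pointwise nonnegative, and $(2g-f)(w)$ equals $g(w)$ or $2g(w)$. The integrand can therefore be negative only on

$$E=\Big\{(z,w):z\in\textstyle\bigcup_iB_i,\ g(z)g(w)<0\Big\}.$$

Consequently

$${\rm Var}(A)\ge\sum_i\min_{B_i}g^2\iint_{B_i\times B_i}\Lambda\,d\omega\,d\omega-2\|g\|_\infty^2\sup_E\Lambda. \tag{3.5}$$

By (3.1) and (3.4), the sum over $i$ is at least

$$\big((1-\varepsilon)^2-o(1)\big)\frac{\zeta(3,h)}N\int_\Omega\frac{g^2}\rho\,d\omega .$$

By continuity of $g$, there is a fixed $\delta>0$ such that $d(z,w)\ge\delta$ on $E$. Hence

$$\sup_E\Lambda\le\frac{\kappa^*(\delta)^h}{h^2(1-\kappa^*(\delta))}=o\big(\zeta(3,h)/N\big).$$

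Letting $\varepsilon\to0$ completes the proof. $\square$

Taking $\rho=1$ and $h=\lfloor1/\gamma\rfloor+1$ gives (1.3).

For the lower bound in Theorem 2(i), choose $\lambda'\in(\lambda,1)$ and $h=\lceil\log N/\log(1/\lambda')\rceil$. The hypotheses of Proposition 5 then hold. Use $\zeta(3,h)\ge1/(2h^2)$ and let $\lambda'\downarrow\lambda$.

### 3.3 Independent coefficients

To prove Theorem 3, we use (3.5) with $h=1$ and $\rho=1$. It suffices to show that $\kappa$ is exponentially small on $E$.

Let $\sigma_j^2=\mathbb E|\alpha_j|^2$ and $\varphi(s)=N^{-1}\log\sum_j\sigma_j^2e^{js}$. By (2.1), $\varphi''(s)\,ds$ is the image of $\mu_N$ under $z\mapsto\log|z|^2$, apart from any mass at the poles. Let $x<y$ be the numbers $\log|z|^2$ and $\log|w|^2$. The triangle inequality gives

$$N^{-1}\log\kappa(z,w)\le2\varphi\Big(\frac{x+y}2\Big)-\varphi(x)-\varphi(y)=-\int_x^y\min(s-x,\,y-s)\,\varphi''(s)\,ds. \tag{3.6}$$

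Since $g$ depends only on $\theta$, there is $\delta>0$ such that the colatitudes of $z$ and $w$ differ by at least $3\delta$ on $E$. Consider the middle third of the band between them. There $\min(s-x,y-s)\ge2\delta$, because $|ds/d\theta|\ge2$. By equidistribution, all bands of width at least $\delta$ have $\mu_N$-measure bounded below by a common positive constant when $N$ is large. So (3.6) is at most a negative constant on $E$, and Theorem 3 follows.

The symmetry assumption on $a$ cannot be dropped. Setting the odd coefficients of the SU(2) polynomial to zero preserves equidistribution, and makes $A$ vanish whenever $a(-z)=-a(z)$.

## 4 Superpositions built from repeated tiles

The SU(2) wave function is the projection of white noise onto the lowest Landau level. We shall cut the sphere into congruent tiles and correlate the noise in different tiles, leaving it white within each tile. Below, $C$ denotes an absolute constant and $C_a$ a constant depending only on $a$. Matrices carry the Hilbert–Schmidt norm.

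### 4.1 The tiles

For a set $U\subset\mathbb S$ and $s>0$, write $U_s=\{u\in U:d(u,\mathbb S\setminus U)\ge s\}$.

**Lemma 6.** *For every integer $n\ge n_0$, where $n_0$ is absolute, there are an open set $U\subset\mathbb S$ and rotations $R_1,\dots,R_n$ such that the tiles $R_xU$ are disjoint and*

$${\rm diam}\,U\le Cn^{-1/2},\qquad1-n\,\omega(U)\le Cn^{-1/2},\qquad\omega(U\setminus U_s)\le Csn^{-1/2}\quad(s>0). \tag{4.1}$$

*Proof.* Let $U$ be the image under the exponential map of an open square of small side $\ell$, centred at the origin of a tangent plane. Its area is $\ell^2(1-O(\ell^2))$.

Place a copy with centre $(\theta_0,\phi_0)$ and sides along the coordinate directions, where $\sin\theta_0\ge2\ell$. The Hessians of the functions $\theta$ and $\phi\sin\theta_0$ are $O(1/\sin\theta_0)$ on this copy. By Taylor's theorem it lies in the box

$$|\theta-\theta_0|<\ell_0/2,\qquad|\phi-\phi_0|\sin\theta_0<\ell_0/2,\qquad\ell_0:=\ell+C_1\ell^2/\sin\theta_0,$$

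for an absolute constant $C_1\ge2$.

We use only centres with $\sin\theta_0\ge C_1\ell$, so that $\ell\le\ell_0\le2\ell$. By continuity, bands $|\theta-\theta_0|<\ell_0/2$ can be stacked edge to edge until only two polar caps of radius $O(\ell)$ remain. Such a band has area at most $2\pi\ell\sin\theta_0+O(\ell^2)$. The number of disjoint boxes it holds is

$$\lfloor2\pi\sin\theta_0/\ell_0\rfloor\ge2\pi\ell^{-1}\sin\theta_0-O(1).$$

There are $O(1/\ell)$ bands, so we obtain at least $4\pi\ell^{-2}-C_2\ell^{-1}$ disjoint copies, with $C_2$ absolute.

Choose $\ell$ so that this number equals $n$, and keep $n$ copies. The first two bounds in (4.1) follow. The third holds because the exponential map is uniformly bi-Lipschitz near the origin. $\square$

If $\int g\,d\omega=0$, then for every $z\in U$,

$$\Big|\sum_xg(R_xz)\Big|\le C\sqrt n\,\|g\|_{C^1}. \tag{4.2}$$

Indeed, by (4.1), $\omega(U)\sum_xg(R_xz)$ differs from $\int g\,d\omega$ by $O(n^{-1/2}\|g\|_{C^1})$.

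### 4.2 The ensemble and its kernel

Let $n_0\le n\le N$. Attach to each tile a unit vector $v_x$ in some finite-dimensional complex space, and put $G_{xy}=v_x^*v_y$. Let $W_x$ be a unitary matrix representing $R_x$. For a measurable set $E\subset\mathbb S$ define

$$T_E=(N+1)\int_E\chi_u\chi_u^*\,d\omega(u),\qquad k_E(z,w)=\chi_z^*T_E\chi_w .$$

With $V=U_{2r}$, set

$$\Gamma=I+\sum_{x\ne y}G_{xy}W_xT_VW_y^*=T_{\mathbb S\setminus\bigcup_xR_xV}+\sum_{x,y}G_{xy}W_xT_VW_y^*. \tag{4.3}$$

The second form shows that $\Gamma$ is positive semidefinite, because $G$ and $T_V$ are. Our ensemble has $\alpha_j=\binom Nj^{1/2}\xi_j$, where $(\xi_j)$ is a centred circular Gaussian vector with covariance $\Gamma$. Its kernel is $k(z,w)=\chi_z^*\Gamma\chi_w$.

The $(x,y)$ term of (4.3) contributes to $k(z,w)$ a quantity of modulus

$$|G_{xy}|\,|k_V(R_x^{-1}z,R_y^{-1}w)|\le|G_{xy}|.$$

By (2.3), $k_V(z,w)$ is negligible unless both $z$ and $w$ lie in $U_r$. The sets $R_xU_r$ are at mutual distance at least $2r$, and there are at most $N^2$ terms. So there are two cases.

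* If $z\in R_xU_r$ and $w\in R_yU_r$ with $x\ne y$, then $k_0(z,w)$ and all terms but the $(x,y)$ term are negligible.
* For every other pair, $k(z,w)-k_0(z,w)$ is negligible.

Thus the ensemble is locally SU(2), and

$$\kappa^*(r)\le\max_{x\ne y}|G_{xy}|^2+\text{negligible}. \tag{4.4}$$

### 4.3 The variance

Since ${\rm Li}_2$ is Hölder continuous on $[0,1]$, the two cases above give, up to a negligible error,

$${\rm Li}_2(\kappa(z,w))=L(z,w)+\sum_{x,y}{\rm Li}_2\big(|G_{xy}|^2\,|k_V(R_x^{-1}z,R_y^{-1}w)|^2\big). \tag{4.5}$$

Here the terms $x=y$ have been added and subtracted, so that

$$L={\rm Li}_2(|k_0|^2)-\sum_x{\rm Li}_2(|k_{R_xV}|^2).$$

The kernel $k_0$ is the sum of the kernels $k_{R_xV}$ and one further positive semidefinite kernel. Expanding $k_0^j\,\overline{k_0}{}^{\,j}$ into products therefore gives

$$0\preceq\sum_x|k_{R_xV}|^{2j}\preceq|k_0|^{2j}. \tag{4.6}$$

In particular $0\preceq L\preceq{\rm Li}_2(|k_0|^2)$, so $L$ has operator norm at most $\zeta(3)/N$.

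If $z\in R_xU_{3r}$, then $1-k_{R_xV}(z,z)$ is negligible, and hence so is $L(z,z)$. Since $|L(z,w)|^2\le L(z,z)L(w,w)$, the value $L(z,w)$ is negligible whenever $z$ or $w$ lies in $\bigcup_xR_xU_{3r}$. By (4.1), the complement of this union has measure at most $C(n^{-1/2}+r\sqrt n)$. Thus

$$N\langle g,Lg\rangle\le C_a(n^{-1/2}+r\sqrt n).$$

For the double sum in (4.5), introduce the matrix-valued functions

$$F_j(z)=\sum_xg(R_xz)\,(v_xv_x^*)^{\otimes j},\qquad z\in U .$$

The inner product of $(v_xv_x^*)^{\otimes j}$ and $(v_yv_y^*)^{\otimes j}$ is $|G_{xy}|^{2j}$. After a change of variables in each term, the double sum contributes to the variance, up to a negligible error,

$$\sum_{j\ge1}\frac1{j^2}\iint_{U\times U}\langle F_j(z),F_j(w)\rangle\,|k_V(z,w)|^{2j}\,d\omega\,d\omega .$$

By (4.6) and (2.4), the kernel $|k_V|^{2j}$ has operator norm at most $1/(jN)$. Applying this to each component of $F_j$, we obtain

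$$N\,{\rm Var}(A)\le\sum_{j\ge1}\frac1{j^3}\int_U\|F_j\|^2\,d\omega+C_a(n^{-1/2}+r\sqrt n). \tag{4.7}$$

### 4.4 Assigning the vectors

Since $g$ has mean zero, $F_j$ should be small if the tensors $(v_xv_x^*)^{\otimes j}$ have the same sum over every region of the sphere. To arrange this, start with an array of unit vectors $\mathbf w_{c,t}$, having $D\ge2$ rows indexed by $c$ and $M\ge1$ columns indexed by $t$. Define

$$Z_{c,j}=\sum_t(\mathbf w_{c,t}\mathbf w_{c,t}^*)^{\otimes j},\qquad\bar Z_j=\frac1D\sum_cZ_{c,j},\qquad\beta_j=\frac1{DM}\sum_c\|Z_{c,j}-\bar Z_j\|^2 .$$

The number $\beta_j\le M$ measures how much the $j$th moments of the rows differ. Let $\tau$ be the maximum of $|\mathbf w_{c,t}^*\mathbf w_{c',t'}|^2$ over $(c,t)\ne(c',t')$.

**Proposition 7.** *Suppose $n=D^2M$ lies between $n_0$ and $N$, and let $h$ be a positive integer or $\infty$. There is a locally SU(2) ensemble with $\kappa^*(r)\le\tau+{}$negligible, such that for every smooth $a$,*

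$$N\,{\rm Var}(A)\le(1+n\tau^{h+1})\,\zeta(3,h+1)\int g^2\,d\omega+C_a\Big(\sum_{j\le h}\frac{\beta_j}{j^3}+\frac1D+r\sqrt n\Big). \tag{4.8}$$

*The first term is omitted when $h=\infty$.*

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_D$ be an orthonormal basis of $\mathbb C^D$. We assign the $n$ vectors $\mathbf w_{c,t}\otimes\mathbf e_s$ bijectively to the tiles. For any such assignment, $|G_{xy}|^2\le\tau$ when $x\ne y$, so (4.4) gives the bound on $\kappa^*$.

For $j>h$, the matrix $(|G_{xy}|^{2j})$ has operator norm at most $1+n\tau^{h+1}$. Hence

$$\int_U\|F_j\|^2\,d\omega\le(1+n\tau^{h+1})\int g^2\,d\omega,$$

which accounts for the first term of (4.8).

For $j\le h$ we choose the assignment at random. Fix a Peano curve, that is, a surjection $[0,1]\to\mathbb S$ which is Hölder continuous with exponent $1/2$. Order the tiles by their centres along this curve, choosing one preimage for each centre. Divide them into $D$ consecutive blocks of $DM$ tiles. If $d_b$ is the diameter of block $b$, the Hölder condition and (4.1) give

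$$\sum_bd_b^2\le C. \tag{4.9}$$

Match the blocks to the rows by a uniform random permutation $\sigma$. Then, independently for each block $b$, distribute the $DM$ vectors $\mathbf w_{\sigma(b),t}\otimes\mathbf e_s$ uniformly among its tiles.

We need an elementary sampling bound. Let $y_1,\dots,y_m$ be real numbers and $X_1,\dots,X_m$ vectors, with at least one of the two families summing to zero. For a uniform permutation $\pi$, the sum $\sum_iy_iX_{\pi(i)}$ has mean zero, and

$$\mathbb E\Big\|\sum_iy_iX_{\pi(i)}\Big\|^2\le\frac1{m-1}\sum_iy_i^2\sum_i\|X_i\|^2. \tag{4.10}$$

To see this, centre the other family, which leaves the sum unchanged. Expanding the square then gives equality for the centred families.

Fix $z\in U$, an index $j$, and a function $g$ of mean zero with $\|g\|_{C^1}\le1$. Let $\bar g_b$ be the average of $g(R_xz)$ over block $b$. Let $\tilde Z_c$ be the sum of $(vv^*)^{\otimes j}$ over the $DM$ vectors $v$ formed from row $c$, and let $\tilde Z$ be the average of the $\tilde Z_c$. After reordering tensor factors,

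$$\tilde Z_c=Z_{c,j}\otimes\sum_s(\mathbf e_s\mathbf e_s^*)^{\otimes j}.$$

The last factor has squared norm $D$. Therefore $\|\tilde Z\|^2\le DM^2$ and $\sum_c\|\tilde Z_c-\tilde Z\|^2=n\beta_j$. Now write

$$F_j(z)=\Big(\sum_b\bar g_b\Big)\tilde Z+\sum_b\bar g_b\big(\tilde Z_{\sigma(b)}-\tilde Z\big)+\sum_b\sum_{x\in b}\big(g(R_xz)-\bar g_b\big)(v_xv_x^*)^{\otimes j}.$$

We bound the three terms in turn.

* By (4.2), $|\sum_b\bar g_b|\le C\sqrt n/(DM)$. So the first term has squared norm at most $Cn/D$.
* By (4.10), the second term has mean squared norm at most $2n\beta_j$.
* Given $\sigma$, the inner sums in the third term are independent and have mean zero. By (4.10) and (4.9), their total has mean squared norm at most $2DM\sum_bd_b^2\le Cn/D$.

Put $Q(g)=\sum_{j\le h}j^{-3}\int_U\|F_j\|^2\,d\omega$ and $\mathcal E=\sum_{j\le h}\beta_jj^{-3}+1/D$. Since $\omega(U)\le1/n$, we have shown that

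$$\mathbb E\,Q(g)\le C\mathcal E\,\|g\|_{C^1}^2 .$$

It remains to find one assignment that works for every $g$. The real orthonormal spherical harmonics $Y_{lm}$ with $l\ge1$ have mean zero and satisfy $\|Y_{lm}\|_{C^1}^2\le Cl^3$. Some assignment therefore has

$$\sum_{l\ge1}\sum_{|m|\le l}l^{-6}Q(Y_{lm})\le C\mathcal E .$$

Fix this assignment, so that the covariance $\Gamma$ is deterministic. The form $Q$ is nonnegative and is continuous in the supremum norm. For smooth $g=\sum g_{lm}Y_{lm}$ of mean zero, the triangle and Cauchy–Schwarz inequalities give

$$Q(g)\le C\mathcal E\sum_{l,m}l^6g_{lm}^2\le C_a\mathcal E .$$

Substituting in (4.7) and using $n^{-1/2}\le1/D$ proves (4.8). $\square$

## 5 Three choices of array

Write $e(x)=e^{2\pi ix}$.

### 5.1 Correlations decaying as a power

For $\gamma>1$, the SU(2) ensemble attains (1.3), by (1.2) and (2.3). So suppose $h=\lfloor1/\gamma\rfloor\ge1$.

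By Bertrand's postulate there is a prime $q$ with $q^h\asymp N/(\log N)^5$, the implied constants depending on $h$. Take $D=\lceil\log N\rceil$ and $M=q^h$. For $1\le c\le D$ and $t\in\mathbb F_q^h$, define

$$\mathbf w_{c,t}=q^{-1/2}\Big(e\big((t_1s+\dots+t_hs^h+c\,s^{h+1})/q\big)\Big)_{s\in\mathbb F_q}. \tag{5.1}$$

Weil's bound [12] states that $|\sum_se(f(s)/q)|\le(\deg f-1)\sqrt q$ for $f\in\mathbb F_q[s]$ with $1\le\deg f<q$. For large $N$ we have $D\le q$, so distinct labels $(c,t)$ give polynomials whose difference is nonconstant. Hence

$$\tau\le h^2/q=N^{-1/h+o(1)}\le N^{-\gamma+o(1)}.$$

Next we show that $\beta_j=0$ for $j\le h$. The entry of $Z_{c,j}$ indexed by $(s_1,\dots,s_j)$ and $(s'_1,\dots,s'_j)$ is

$$q^{-j}\sum_te\big((t_1\delta_1+\dots+t_h\delta_h+c\,\delta_{h+1})/q\big),\qquad\delta_i:=\sum_{l=1}^j\big(s_l^{\,i}-(s'_l)^{i}\big).$$

It vanishes unless $\delta_1=\dots=\delta_h=0$ in $\mathbb F_q$. In that case, since $j\le h<q$, Newton's identities show that the two $j$-tuples agree as multisets. Then $\delta_{h+1}=0$ too. So every entry is independent of $c$, as required.

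Finally, $n\asymp N/(\log N)^3$. Thus $r\sqrt n\to0$, and $n\tau^{h+1}=O(D^2/q)\to0$. Proposition 7 gives

$$\limsup_{N\to\infty}N\,{\rm Var}(A)\le\zeta(3,h+1)\int g^2\,d\omega .$$

The ensemble satisfies the hypothesis of (1.3), which supplies the matching lower bound. This completes the proof of Theorem 1.

### 5.2 Correlations bounded away from one

Fix $0<\lambda<1$. Let $M$ be a prime between $\sqrt N$ and $2\sqrt N$, and put

$$D=\lceil(\log N)^2\rceil,\qquad m=\lceil16\lambda^{-1}\log N\rceil .$$

Choose $\nu_1,\dots,\nu_m$ uniformly from $\mathbb Z/M\mathbb Z$ and phases $\varphi_{c,l}$ uniformly from $[0,1]$, all independently. For $t\in\mathbb Z/M\mathbb Z$, set

$$\mathbf w_{c,t}=m^{-1/2}\big(e(\varphi_{c,l}+\nu_lt/M)\big)_{l=1}^m .$$

The inner product of two vectors with distinct labels is an average of $m$ independent unimodular variables of mean zero. By Hoeffding's inequality, its squared modulus exceeds $\lambda/2$ with probability at most $4e^{-m\lambda/8}\le4N^{-2}$. There are $O(N\log^4N)$ pairs, so $\tau\le\lambda/2$ with probability tending to one.

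The entries of $Z_{c,j}$ are indexed by pairs of $j$-tuples from $\{1,\dots,m\}$. An entry vanishes unless the two corresponding sums of the $\nu_l$ agree modulo $M$, and then it has modulus $Mm^{-j}$. If the two tuples agree as multisets, the entry does not depend on $c$.

Call a pair a *collision* if the sums agree but the multisets differ. It follows that $\beta_j$ is at most $M$ times the proportion of the $m^{2j}$ pairs that are collisions. For $j<M$, two different multisets of size $j$ collide with probability exactly $1/M$, since $M$ is prime. Thus $\mathbb E\beta_j\le1$ for $j<M$.

Let $J=\lfloor c_0\log N\rfloor$, where $c_0=c_0(\lambda)>0$ is small. The number of multisets of size at most $J$ is

$$\binom{m+J}J\le\Big(\frac{{\rm e}\,(m+J)}J\Big)^J\le N^{1/5}.$$

So with probability at least $1-N^{2/5}/M=1-o(1)$ there is no collision of size at most $J$, and then $\beta_j=0$ for all $j\le J$. By Markov's inequality, $\sum_{J<j<M}\beta_jj^{-3}\le J^{-2}$ with probability at least $1/2$. The terms $j\ge M$ contribute $O(1/M)$, because $\beta_j\le M$.

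For large $N$ there is therefore an array with

$$\tau\le\lambda/2,\qquad\sum_{j\ge1}\beta_jj^{-3}=O\big((\log N)^{-2}\big).$$

Here $n=O(\sqrt N\log^4N)$, so $r\sqrt n$ is at most a negative power of $N$. Proposition 7 with $h=\infty$ completes the proof of Theorem 2(i).

### 5.3 Unrestricted correlations

Take $M=1$ and $\mathbf w_{c,1}=1\in\mathbb C$ for every $c$. Then all the $\beta_j$ vanish. The ensemble has $D$ independent samples of noise, each repeated in $D$ tiles spread over the sphere. Proposition 7 with $h=\infty$ gives

$$N\,{\rm Var}(A)\le C_a\Big(\frac1D+\frac{D\log N}{\sqrt N}\Big).$$

The choice $D=\lfloor N^{1/4}(\log N)^{-1/2}\rfloor$ proves Theorem 2(ii).

## 6 Summary

The fluctuation formula of Forrester and Honner is optimal among equidistributed Gaussian ensembles whose squared correlation at fixed distances is $o(1/N)$. Stronger correlations remove the terms of the series $\zeta(3)$ one at a time. For fixed $j$, the terms from the $j$th onward survive when the squared correlation is $o(N^{-1/j})$. The first $j$ terms can all be removed when it reaches $N^{-1/j}$ times a power of $\log N$.

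The examples agree with the SU(2) ensemble in density and local covariance beyond all orders in $1/N$. So although an exactly uniform density determines the law of the zeros, a density uniform to this accuracy does not determine even the order of the variance.

Two questions remain open. We have found the optimal order in Theorem 2(i), but not the optimal constant. We also do not know whether the exponent $5/4$ in Theorem 2(ii) is the best possible for locally SU(2) ensembles.
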